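\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Dc}{\overline{\mathbb{D}}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\Ad}{A_{\mathrm{d}}}
\allowdisplaybreaks[4]

\begin{document}

\title{On Linear Quadratic Optimal Control of Discrete-Time Linear Systems with One State Delay Written in Binary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with linear quadratic regulation (LQR) of $n$-dimensional discrete-time systems with one state delay $d$, rational coefficients and positive definite rational weights. The usual solution is a Riccati equation of dimension $n(d+1)$. We give a deterministic algorithm which, for every stabilizable system, computes the optimal gain to $b$ bits in the form of a short sum of exponentials. Its running time is polynomial in the size of the coefficients, in $b$, in $\log d$, and in the logarithm of the norm of the optimal cost matrix. We then show that, over the delays for which the system is stabilizable, this norm grows at most polynomially in $d$ if the delay-free part has no uncontrollable eigenvalue outside the closed unit disc, and at least exponentially otherwise. In the first case the LQR problem is therefore solvable in polynomial time when the delay is written in binary. The main tool is a polynomial-time spectral factorization algorithm for positive definite matrix polynomials in $s^{\pm1}$ and $s^{\pm(d+1)}$ of degree one in the latter. An example shows that the optimal cost can be unbounded even in the first case.
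\end{abstract}

\section{Introduction}

A discrete-time system with a state delay is one whose next state depends on the present state and on the state $d$ steps earlier. Stacking $d+1$ consecutive states removes the delay, so its linear quadratic regulation (LQR) problem is solved in principle by an algebraic Riccati equation \cite{am07}. The dimension of that equation is $n(d+1)$, although the system is described by a few small matrices and one integer with about $\log d$ digits. A basic aim in the control of time-delay systems is to avoid this augmentation.

For a delay in the input, the aim is achieved by a predictor and a Riccati equation of dimension $n$ \cite{pindyck72}. For a state delay of one step, Zhou \cite{zhou17lqr} combined $x(k)$ and $x(k-1)$ into one complex vector and solved the problem by an $n\times n$ bimatrix Riccati equation. That construction is special to $d=1$. For a general state delay, any method that stores the augmented state or lists the feedback gains needs at least $d$ operations, which is exponential in the length of the data. Decay estimates for inverses of sparse matrices \cite{dms84}, which give near-optimal truncated gains for networks \cite{shin22}, have a truncation radius that is a power of a condition number. For delay systems the conditioning can deteriorate like a power of $d$ (see Subsection \ref{sec43}). Sparsity alone does not make a problem tractable either, since several questions on polynomials with exponents written in binary are NP-hard \cite{plaisted84}.

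In this paper we show that the augmentation can be avoided for one state delay of any length. For every stabilizable system with rational data and positive definite weights, the optimal gain and any block of the optimal cost matrix $P$ can be computed to $b$ bits in time polynomial in the size of the coefficients, $b$, $\log d$ and $\log(2+\Vert P\Vert)$. The last parameter is needed simply to write the blocks of $P$ down. We also determine when it can be dropped: $\Vert P\Vert$ is bounded by a power of $d$ under a rank condition on the delay-free part, and grows exponentially when this condition fails. We know of no earlier algorithm for this problem whose running time is polylogarithmic in the delay.

The method treats $w=s^{d+1}$ as an independent variable, an idea familiar from two-dimensional factorization \cite{claerbout98,hl58} and from algorithms for lacunary polynomials \cite{fgs08}. Factorization in $w$ leads to a small nonlinear matrix equation, the normal counterpart of the one linked to the anti-Riccati equation in \cite{zhou17lqr}. We approximate its solution by a rational function of $s$ whose degree is polylogarithmic in the condition number. After the substitution $w=s^{d+1}$, the resulting factor may have a huge number of zeros, but only a few of them are in the unit disc. We find these by a continuation that is controlled by the Schwarz lemma, and remove them by the classical reflection of zeros \cite{youla61}. The bound on $\Vert P\Vert$ combines linear forms in logarithms \cite{matveev00} with the matrix corona theorem \cite{tw05}.

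\textbf{Notation}: $A^{\#}$, $A^{\TT}$, $A^{\HH}$ and $\Vert A\Vert$ are the conjugate, transpose, conjugate transpose and spectral norm of $A$, and $\mathrm{j}^2=-1$. The open unit disc and the unit circle are $\D$ and $\T$. For a matrix function, $\Vert\cdot\Vert_2$ is the $L^2(\T)$ norm of its Frobenius norm. A complex number is called rational if its real and imaginary parts are. The \emph{size} of an object with rational coefficients is its length in bits, all coefficients of a polynomial being listed, and \emph{time} means the number of bit operations. The symbol $\poly$ denotes a universal polynomial, which may change from one occurrence to the next. A quantity is \emph{$L$-moderate} if its norm is at most $2^{\poly(L)}$.

\section{Optimal Control of Time-Delay Systems}

\subsection{System and Problem Descriptions}

Consider the system
\begin{equation}
x(k+1)=A_0x(k)+\Ad x(k-d)+Bu(k),\quad k\geq0, \label{sys}
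\end{equation}
where $A_0,\Ad\in\mathbf{Q}^{n\times n}$, $B\in\mathbf{Q}^{n\times m}$ and $d\geq1$, together with the index function
\begin{equation}
J(u)=\sum_{k=0}^{\infty}\left(x^{\TT}(k)Qx(k)+u^{\TT}(k)Ru(k)\right), \label{cost}
\end{equation}
where $Q\in\mathbf{Q}^{n\times n}$ and $R\in\mathbf{Q}^{m\times m}$ are positive definite. Throughout, $h=d+1$ and $L_0$ is the size of $(A_0,\Ad,B,Q,R)$. Complex-valued systems with one state delay, including those with conjugate terms, take this form after real and imaginary parts are separated \cite{zhou17an}.

Let $\chi(k)$ be the column formed by $x(k),\ldots,x(k-d)$, and write (\ref{sys}) as $\chi(k+1)=\mathcal{A}\chi(k)+\mathcal{B}u(k)$. Define
\begin{equation}
M(s,w)=\begin{bmatrix} I_n-sA_0-w\Ad & -B\end{bmatrix}. \label{eqM}
\end{equation}
By the PBH test for $(\mathcal{A},\mathcal{B})$, system (\ref{sys}) is stabilizable if and only if
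\begin{equation}
\mathrm{rank}\,M(s,s^h)=n,\quad\forall s\in\Dc. \label{pbh}
\end{equation}
In this case the optimal control and the minimal cost are \cite{am07}
\[
u^{\ast}(k)=K^{\ast}\chi(k)=\sum_{l=0}^{d}K^{\ast}(l)x(k-l),\qquad J_{\min}=\chi^{\TT}(0)P\chi(0).
\]
The $n\times n$ blocks of $P$ are denoted by $P(i,l)$, $0\leq i,l\leq d$.

\subsection{Solution without State Augmentation}

Our main result is the following theorem.

\begin{theorem}\label{th1}
There is a deterministic algorithm with input $(A_0,\Ad,B,Q,R)$, $d$ and an integer $b\geq1$ that has the following property. If system (\ref{sys}) is stabilizable, the algorithm stops in time
\begin{equation}
\poly\left(L_0,\ \log h,\ b,\ \log(2+\Vert P\Vert)\right) \label{time}
\end{equation}
and returns rational numbers $z_i\in\D$ and rational matrices $C_i,D_i\in\mathbf{C}^{m\times n}$, $i=1,\ldots,N$, such that the gains
\begin{equation}
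K(l)=\operatorname{Re}\sum_{i=1}^{N}\left(C_iz_i^{l}+D_iz_i^{d-l}\right),\quad 0\leq l\leq d, \label{gain}
\end{equation}
satisfy the following two statements:
\begin{enumerate}
\item $\sum_{l=0}^{d}\Vert K(l)-K^{\ast}(l)\Vert\leq2^{-b}$.
\item The feedback $u(k)=\sum_{l=0}^dK(l)x(k-l)$ makes (\ref{sys}) asymptotically stable, and $J(u)\leq J_{\min}+2^{-b}\Vert\chi(0)\Vert^2$ for every initial condition.
\end{enumerate}
Any prescribed block $K^{\ast}(l)$ or $P(i,l)$ can also be computed with error at most $2^{-b}$ in time (\ref{time}).
\end{theorem}

The algorithm is not given a bound on $\Vert P\Vert$. The next result says how large this norm can be.

\begin{theorem}\label{th2}
Assume that system (\ref{sys}), with rational data as above, is stabilizable for the given delay $d$.
\begin{enumerate}
\item If
\begin{equation}
\mathrm{rank}\begin{bmatrix} zI_n-A_0 & B\end{bmatrix}=n,\quad\forall\,|z|>1, \label{rank0}
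\end{equation}
then $\Vert P\Vert\leq h^{\poly(L_0)}$.
\item If (\ref{rank0}) fails at $z$, then $\Vert P(0,0)\Vert\geq\frac12\lambda_{\min}(Q)|z|^{2d}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For stabilizable systems (\ref{sys}) that satisfy (\ref{rank0}), the algorithm of Theorem \ref{th1} runs in time $\poly(L_0,\log h,b)$. For a fixed plant that violates (\ref{rank0}), the integer part of some entry of $P(0,0)$ has at least a constant times $d$ digits for all large $d$ for which the system is stabilizable.
\end{corollary}

\begin{remark}
The form (\ref{gain}) also reduces the on-line work. The sum $\sum_{l=0}^dz^lx(k-l)$ obeys a stable first-order recursion. For the other sum, let $t_0$ be the multiple of $h$ in $[k-d,k]$. Then
\[
\sum_{l=0}^{d}z^{d-l}x(k-l)=\sum_{t=k-d}^{t_0-1}z^{t-k+d}x(t)+z^{t_0-k+d}\sum_{t=t_0}^{k}z^{t-t_0}x(t).
\]
The first sum on the right is tabulated by a stable backward recursion once every $h$ steps, and the second is accumulated. Thus the controller needs on average $O(Nmn)$ arithmetic operations per step, and no unstable recursion. The last $h$ states must still be stored.
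\end{remark}

Theorems \ref{th1} and \ref{th2} are proved in Section \ref{sec4}.

\subsection{Computational Tools}

We use the following known facts.
\begin{enumerate}
\item[(F1)] Determinants, adjugates, greatest common divisors, square-free parts and resultants of polynomials in at most two variables with rational coefficients are computable in polynomial time. An integer factor of an integer polynomial of size $L$ has size $\poly(L)$ \cite{gg13}.
\item[(F2)] All roots of a univariate polynomial of size $L$ can be computed with error $2^{-b}$ in time $\poly(L,b)$ \cite{pan02}.
\item[(F3)] (Liouville's inequality \cite[Chapter 3]{wald00}.) If $\alpha,\beta$ are roots of nonzero polynomials of size at most $L$, and $g$ is a polynomial of size at most $L$, then $g(\alpha,\beta)=0$ or $|g(\alpha,\beta)|\geq2^{-\poly(L)}$. This applies in particular to $|\alpha|^2-1$.
\item[(F4)] (Matrix Fej\'er--Riesz theorem \cite{rosenblum68}.) A matrix trigonometric polynomial of degree at most $e$ that is positive definite on $\T$ equals $F^{\HH}F$ on $\T$, where $F$ is a polynomial of degree at most $e$ that is nonsingular on $\Dc$. This \emph{outer factor} is unique up to a constant unitary left factor.
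\end{enumerate}
Powers $z^l$ with $|z|\leq1$ are computed by repeated squaring with rounding, in time polynomial in $\log l$, the size of $z$ and the required number of bits.

\begin{lemma}\label{lm1}
Let $r$ be a rational function of size $L$ with no pole on $\T$. Then $r$ is $L$-moderate on $\T$, and in time $\poly(L,b)$ one can compute rational $c_i$ and rational $\alpha_i\notin\T\cup\{0\}$ such that $\tilde r(s)=\sum_ic_i/(s-\alpha_i)$ satisfies $|r-\tilde r|\leq2^{-b}$ on $\T$. The $l$th Fourier coefficient of $\tilde r$ is
\begin{equation}
-\sum_{|\alpha_i|>1}c_i\alpha_i^{-l-1}\quad(l\geq0),\qquad\sum_{|\alpha_i|<1}c_i\alpha_i^{-l-1}\quad(l<0). \label{fourier}
\end{equation}
\end{lemma}

\begin{proof}
Reduce $r$ to lowest terms. By (F3) its poles are at distance at least $2^{-\poly(L)}$ from $\T$, which proves the first claim. Replace the poles, counted with multiplicity, by distinct nonzero rational approximations. Then make the function strictly proper by multiplying its denominator by factors $1-s/\alpha$ with distinct large integers $\alpha$. With $\poly(L,b)$ bits for these numbers, the change on $\T$ is at most $2^{-b}$. An exact partial fraction expansion gives $\tilde r$, and geometric series give (\ref{fourier}).
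\end{proof}

\section{Spectral Factorization with One Long Delay}

In this section we consider a $\nu\times\nu$ matrix
\[
\Phi(s,w)=w^{-1}\Phi_{-1}(s)+\Phi_0(s)+w\Phi_1(s),
\]
where the $\Phi_i$ are Laurent polynomials with rational coefficients.

\begin{theorem}\label{th3}
Assume that $\Phi$ has size at most $L$, that $\Phi=\Phi^{\HH}\geq2^{-L}I_\nu$ on $\T\times\T$, and that $1\leq h\leq2^L$. Then in time $\poly(L,b)$ one can compute rational matrix functions $H_0,H_1$, with no poles on $\T$, such that
\begin{equation}
\Vert H_0(s)+s^hH_1(s)-F(s)\Vert_2\leq2^{-b} \label{eqH}
\end{equation}
for some outer factor $F$ of $\Phi(s,s^h)$.
\end{theorem}

\subsection{A Nonlinear Matrix Equation Based Approximation}

Fix $s\in\T$ and apply (F4) in the variable $w$. We get $\Phi=\Psi^{\HH}\Psi$ on $\T\times\T$, where
\[
\Psi(s,w)=X^{1/2}(s)\left(I_\nu-w\Theta(s)\right),
\]
$X(s)>0$ and $\Theta(s)$ is Schur stable. Comparing coefficients shows that $X$ solves the equation $X+\Phi_1^{\HH}X^{-1}\Phi_1=\Phi_0$ of \cite{err93}, in which the delay does not appear.

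Let $G_k(s)$ be the $k$th Fourier coefficient of $\Phi^{-1}(s,\cdot)$. From $\Phi^{-1}=\sum_{i,k\geq0}w^{i-k}\Theta^iX^{-1}(\Theta^{\HH})^k$ we get $G_1=\Theta G_0$ and $G_0=X^{-1}+\Theta G_0\Theta^{\HH}$, namely,
\begin{equation}
\Theta=G_1G_0^{-1},\qquad X=\left(G_0-G_1G_0^{-1}G_1^{\HH}\right)^{-1}. \label{yw}
\end{equation}
The matrices $G_0^{\pm1}$ and $G_1$ are $L$-moderate because $\Phi^{\pm1}$ are. By the maximum principle in $w$, $\Psi^{\pm1}$ are $L$-moderate on $\T\times\Dc$, and hence so are $X^{\pm1}$.

\begin{proposition}\label{pp1}
In time $\poly(L,b)$ one can compute rational matrix functions $\Psi_0,\Psi_1$, with no poles on $\T$, such that $\Vert\Psi_0(s)+w\Psi_1(s)-\Psi(s,w)\Vert\leq2^{-b}$ on $\T\times\Dc$.
\end{proposition}

\begin{proof}
In this proof, moderate means $L$-moderate. We first approximate an entry $g$ of $G_0$ or $G_1$. By Cramer's rule,
\begin{equation}
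g(s)=\frac{1}{2\pi\mathrm{j}}\oint_{|w|=1}\frac{a(s,w)}{p(s,w)}\,\mathrm{d}w, \label{eqg}
\end{equation}
where $a,p$ are polynomials of size $\poly(L)$ with Gaussian integer coefficients, $\deg_wp\geq1$, and $p$ is $\det\Phi$ times a monomial. Thus $1/p$ is moderate on $\T\times\T$. Since $\partial p/\partial s$ is moderate for $|s|\le 2$ and $|w|=1$, there is a number $\theta=2^{-\poly(L)}\leq1/2$ such that (\ref{eqg}) is analytic and moderate within distance $\theta$ of $\T$.

\emph{Step 1: Continuation to larger discs.} Let $p_0$ be the square-free part of $p$, scaled to have Gaussian integer coefficients, and let $\lambda(s)$ and $\lambda_0(s)$ be the leading coefficients of $p$ and $p_0$ in $w$. The polynomial
\[
\Delta(s)=\lambda(s)\,\mathrm{Res}_w\left(p_0,\partial p_0/\partial w\right)
\]
is nonzero and has size $\poly(L)$. Let $Z$ be its set of roots and put
\[
\varrho(c)=\max\left\{\theta,\tfrac12\min\{1,\mathrm{dist}(c,Z)\}\right\},\quad c\in\T.
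\]
We claim that, for one moderate $\Gamma$ and every $c\in\T$, there is an analytic function on $|s-c|\leq\varrho(c)$ that is bounded by $\Gamma$ and agrees with $g$ on the arc of $\T$ in this disc.

The claim is already known if $\varrho(c)=\theta$. Otherwise the disc is at distance at least $\theta$ from $Z$. The distinct roots $w_1(s),\ldots,w_e(s)$ of $p(s,\cdot)$ are then analytic on it. None of them meets $\T$ while $s$ moves along the arc. Hence the sum of the residues of $a/p$ at those $w_i(s)$ for which $|w_i(c)|<1$ is the required extension. To bound it, note that $|\Delta(s)|\geq\theta^{\deg\Delta}$ on the disc, because the leading coefficient of $\Delta$ has modulus at least one. The resultant is moderate there, so $1/\lambda(s)$ is moderate, and therefore so are the $w_i(s)$. Now
\[
|\Delta|=|\lambda|\,|\lambda_0|^{2e-1}\prod_{i<k}|w_i-w_k|^2
\]
shows that every $1/(w_i-w_k)$ is moderate. Integrating $a/p$ over circles about the $w_i$, with radius the smaller of $1$ and half the least distance between the roots, shows that the residues are moderate. The claim follows.

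\emph{Step 2: Local approximation.} The function $\varrho$ has Lipschitz constant $1/2$, and $\int_{\T}|\mathrm{d}c|/\varrho(c)=O((1+\deg\Delta)\log(1/\theta))$. We walk around $\T$ in steps proportional to $\varrho$, using (F2) to locate $Z$. This gives $k_0\leq\poly(L)$ rational points $c_k\in\T$ and rational radii $r_k\in[\varrho(c_k)/16,\varrho(c_k)/8]$ such that the discs $t_k(s)\leq1$ cover $\T$, where $t_k(s)=|s-c_k|/r_k$.

Let $N$ be even. Let $\varphi_k$ be the polynomial of degree less than $N$ that interpolates $g$ at $N$ distinct rational points of $\T$, of size $\poly(L,N)$, in the disc $t_k\leq1$. By Hermite's remainder formula on the circle $t_k=8$, it differs from the extension of $g$ by at most $\frac43\Gamma(3/7)^N$ on $t_k\leq2$. The values of $g$ at the nodes are Fourier coefficients of rational functions of $w$, so Lemma \ref{lm1} computes them to any accuracy. With $\poly(L,N)$ bits for these values we obtain $\varphi_k$ with rational coefficients and with error at most $2\Gamma2^{-N}$ on $t_k\leq2$. Then $|\varphi_k|\leq2\Gamma$ on this disc, and $|\varphi_k|\leq2\Gamma(t_k/2)^N$ outside it by the maximum principle. Consequently
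\begin{equation}
|g-\varphi_k|\leq3\Gamma2^{-N}\left(1+t_k^N\right)\quad\text{on all of }\T. \label{local}
\end{equation}

\emph{Step 3: Patching.} We combine the pieces with Shepard's inverse distance weights \cite{shepard68}:
\[
\tilde g=\frac{\sum_kt_k^{-N}\varphi_k}{\sum_kt_k^{-N}}.
\]
On $\T$ we have $t_k^2=(s-c_k)(s^{-1}-c_k^{\#})/r_k^2$, so $\tilde g$ is there a rational function of size $\poly(L,N)$. The sum in the denominator is at least one because the discs cover $\T$. Hence (\ref{local}) gives $|g-\tilde g|\leq3\Gamma(1+k_0)2^{-N}$ on $\T$; in particular, the singularities at the $c_k$ are removable. Thus $G_0$ and $G_1$ can be approximated to $b$ bits by rational functions in time $\poly(L,b)$.

Finally, on $\T$ the conjugate transpose of a rational matrix function is again rational. We take the Hermitian part of the approximation to $G_0$ and substitute into (\ref{yw}). This gives rational approximations to $\Theta$ and $X$, with the error multiplied by a moderate factor. Newman's explicit even rational function \cite{newman64}, of degree $O(N)$, approximates $|y|$ on $[-1,1]$ within $3\mathrm{e}^{-\sqrt N}$. It therefore gives an equally good rational approximation to $\sqrt y$ on $[0,1]$, whose coefficients are nonnegative and can be rounded with small relative error. We apply it, after scaling, to the approximation of $X$. Since $X^{\pm1}$ are moderate, taking all degrees and accuracies equal to $\poly(L,b)$ completes the proof.
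\end{proof}

\subsection{Location of the Zeros in the Unit Disc}

The substitution $w=s^h$ produces polynomials whose degree is too large for (F2). We use only their values.

\begin{definition}
A polynomial $f$ is said to be $\ell$-tame if $\deg f\leq2^{\ell}$, if $2^{-\ell}\leq|f|\leq2^{\ell}$ on $\T$, and if $f$ has at most $\ell$ zeros in $\D$, counted with multiplicity.
\end{definition}

In this subsection and the next, the zeros of a tame polynomial always mean its zeros $\zeta_i$ in $\D$. Let $\rho(z,\zeta)=|z-\zeta|/|1-\zeta^{\#}z|$ be the pseudo-hyperbolic metric. Bernstein's inequality gives $|f'|\leq2^{2\ell}$ on $\Dc$, and the minimum principle applies to $f$ divided by its Blaschke product. Hence
\begin{equation}
1-|\zeta_i|\geq2^{-3\ell},\qquad|f(z)|\geq2^{-\ell}\prod_i\rho(z,\zeta_i),\quad z\in\D. \label{tame}
\end{equation}

\begin{lemma}\label{lm2}
Let $f$ be $\ell$-tame and let $\xi\in\D$ be rational. One can compute a list of points, each within $2^{-b}$ of a zero of $f$, such that every zero $\zeta$ with $\rho(\zeta,\xi)\leq1-1/(6\ell)$ is within $2^{-b}$ of the list. The algorithm uses only approximate values of $f$ at rational points of $\D$. Its time, including the number and the bit lengths of these values, is polynomial in $\ell$, $b$ and the size of $\xi$.
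\end{lemma}

\begin{proof}
Let $\phi(z)=(z+\xi)/(1+\xi^{\#}z)$ and $g=f\circ\phi$, and let $Z$ be the set of zeros of $g$ in $\D$. Put $r_i=1-i/(24\ell)$. The zeros we want correspond to the points of $Z$ with $|z|\leq r_4$. Choose $\tau>0$ with $(2\ell+1)\tau\leq1/(24\ell)$. By (\ref{tame}), $|g(z)|\geq\varepsilon:=2^{-\ell}(\tau/2)^{\ell}$ whenever $z\in\D$ and $\mathrm{dist}(z,Z)\geq\tau$.

The Taylor coefficients of $g$ are bounded by $2^{\ell}$. A discrete Fourier transform of $N$ equally spaced values on $|z|=1/2$ gives the first $N$ of them with aliasing error at most $2^{\ell+1-N}$, and $O(N)$ bits suffice for these values. The tail of the series is at most $24\ell\,2^{\ell}r_1^N$ on $|z|\leq r_1$. With $N=\poly(\ell,\log(1/\tau))$ we thus obtain a polynomial $\varphi$ such that $|\varphi-g|<\varepsilon$ on $|z|\leq r_1$.

Compute the roots of $\varphi$ within $\tau$, and keep the computed points of modulus at most $r_2$. A root of $\varphi$ in $|z|\leq r_1$ is within $\tau$ of $Z$, so every kept point is within $2\tau$ of $Z$. Conversely, let $z\in Z$ with $|z|\leq r_4$. Its component in the open $\tau$-neighbourhood of $Z$ has diameter at most $2\ell\tau$, and $|g|\geq\varepsilon$ on the boundary of this component. By Rouch\'e's theorem the component contains a root of $\varphi$, and the approximation to that root is kept. We map the kept points back by $\phi$. Since $|\phi'|\leq2/(1-|\xi|)$ on $\D$, a polynomial value of $\log(1/\tau)$ gives the required accuracy.
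\end{proof}

Lemma \ref{lm2} searches only a small part of the disc. The next lemma finds out where to search. Let $V(s,w)=V_0(s)+wV_1(s)$ be a $\nu\times\nu$ polynomial matrix, and assume that
\begin{equation}
V\text{ has size at most }L,\qquad\Vert V^{-1}\Vert\leq2^L\text{ on }\T\times\Dc,\qquad h\leq2^L. \label{assV}
\end{equation}
Put $p=\det V$. We fix $\ell=\poly(L)$ so large that $\deg_sp\leq\ell$, $\nu(h+\deg_sV)\leq2^{\ell}$, and $2^{-\ell}\leq|p(s,w)|\leq2^{\ell}$ for $s\in\T$ and $|w|\leq(1-2^{-\ell})^{-1}$. A \emph{net} for a tame polynomial is a list of at most $\ell$ rational points of $\D$, each of size $O(\ell)$, such that every zero is within $\rho$-distance $1/4$ of the list.

\begin{lemma}\label{lm3}
Under (\ref{assV}), the polynomial $f(s)=p(s,s^h)$ is $\ell$-tame, and a net for it can be computed in time $\poly(L)$.
\end{lemma}

\begin{proof}
For $t\in\D$ let $f_t(s)=p(s,ts^h/(1-2^{-\ell}))$. None of these polynomials vanishes on $\T$. So all of them have the same number $\mu$ of zeros $\zeta_i(t)$ as $f_0=p(\cdot,0)$, and $\mu\leq\ell$. Thus they are all $\ell$-tame. We may assume $\mu\geq1$. Let $t_k=1-2^{-k}$ for $0\leq k\leq\ell$, so that $f_{t_\ell}=f$ and $\rho(t_k,t_{k+1})\leq1/2$.

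A net for $f_0$ is given by (F2) and (\ref{tame}). Suppose that we have a net for $f_{t_k}$, and let $\zeta$ be a zero of $f_{t_{k+1}}$. Consider
\[
\beta(t)=\prod_{i=1}^{\mu}\frac{\zeta_i(t)-\zeta}{1-\zeta^{\#}\zeta_i(t)}.
\]
This function is analytic in $\D$, because the power sums of its factors are contour integrals over $\T$ against $f_t'/f_t$. Also $|\beta|\leq1$ and $\beta(t_{k+1})=0$. By the Schwarz--Pick lemma, $|\beta(t_k)|\leq1/2$. Hence some zero $\zeta'$ of $f_{t_k}$ satisfies
\[
a:=\rho(\zeta,\zeta')\leq2^{-1/\mu}\leq1-\frac{1}{2\ell}.
\]
If $\xi$ is a net point with $\rho(\zeta',\xi)\leq1/4$, the strong triangle inequality for $\rho$ gives
\[
\rho(\zeta,\xi)\leq\frac{a+1/4}{1+a/4}\leq1-\frac{1-a}{3}\leq1-\frac{1}{6\ell}.
\]
Therefore Lemma \ref{lm2}, applied to $f_{t_{k+1}}$ at all points of the old net, finds every zero of $f_{t_{k+1}}$. The values it requires are computed by repeated squaring.

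Let $\tau=2^{-3\ell-4}$. After rounding to $O(\ell)$ bits, we have a list in which each point is within $\tau$ of a zero and each zero is within $\tau$ of a point. Keep a maximal sublist whose mutual distances exceed $2\tau$. It has at most $\mu$ points, and every zero is within $3\tau$ of it. By (\ref{tame}) the corresponding $\rho$-distance is at most $3/16$, so the sublist is a net. After $\ell$ such steps we have a net for $f$.
\end{proof}

\subsection{Removal of the Zeros}

\begin{proposition}\label{pp2}
Under (\ref{assV}), one can compute in time $\poly(L,b)$ rational matrix functions $S_0,S_1$, with no poles on $\T$, that have the following property. There is a polynomial matrix $\hat V(s)$, nonsingular on $\Dc$, such that on $\T$
\[
\Vert S_0+s^hS_1-\hat V\Vert\leq2^{-b},\qquad\Vert\hat V^{\HH}\hat V-V^{\HH}(s,s^h)V(s,s^h)\Vert\leq2^{-b}.
\]
\end{proposition}

\begin{proof}
Let $V^{(0)}(s)=V(s,s^h)$, let $\mu$ be the number of zeros of $f=\det V^{(0)}$, and compute a net for $f$. The number $\mu$ is found from $p(\cdot,0)$ by (F2) and (F3). Let $\tau=2^{-\poly(L,b)}$ be fixed as required below. For $i=0,\ldots,\mu-1$ we shall choose a rational $\xi_i\in\D$ and a rational orthogonal projector $\Pi_i$ of rank one such that
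\begin{equation}
\Vert\Pi_iV^{(i)}(\xi_i)\Vert\leq\tau, \label{resid}
\end{equation}
and then put
\begin{equation}
V^{(i+1)}(s)=U_i(s)\left(V^{(i)}(s)-\Pi_iV^{(i)}(\xi_i)\right),\qquad U_i(s)=I_\nu-\Pi_i+\frac{1-\xi_i^{\#}s}{s-\xi_i}\Pi_i. \label{flip}
\end{equation}
The pole at $\xi_i$ cancels, so $V^{(i+1)}$ is a polynomial of no higher degree than $V^{(i)}$.

Suppose that the first $i$ steps have been made. Each $U_k$ is unitary on $\T$, so on $\T$
\begin{equation}
V^{(i)}=U_{i-1}\cdots U_0\left(V^{(0)}+\Omega_i\right),\qquad\Vert\Omega_i\Vert\leq i\tau. \label{back}
\end{equation}
The function
\[
f^{(i)}(s)=\det V^{(i)}(s)\prod_{k<i}\frac{s-\xi_k}{1-\xi_k^{\#}s}
\]
is analytic on $\Dc$ and equals $\det(V^{(0)}+\Omega_i)$ on $\T$. We take $\tau$ so small that $\Vert\Omega_i\Vert\leq\ell\tau$ implies $|f^{(i)}-f|\leq2^{-3\ell}$ on $\T$, and hence on $\Dc$. By Rouch\'e's theorem, $\det V^{(i)}$ has exactly $\mu-i$ zeros, and it is $(\ell+1)$-tame. At each of its zeros $|f|\leq2^{-3\ell}$. By (\ref{tame}) such a zero is within $\rho$-distance $1/4$ of a zero of $f$, and so within $\rho$-distance $1/2$ of the net.

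If $i<\mu$, Lemma \ref{lm2} therefore gives a point $\xi_i$ as close as we wish to a zero of $\det V^{(i)}$. By (\ref{back}) and Bernstein's inequality, $V^{(i)}$ has an $L$-moderate Lipschitz constant on $\Dc$. So we can make the least singular value of a rational approximation $Y$ of $V^{(i)}(\xi_i)$ smaller than $\tau/(4\nu)$. Let $v$ be a left null vector of $Y$ if $Y$ is singular, and the longest row of $Y^{-1}$ otherwise. Then $\Vert vY\Vert\leq\tau\Vert v\Vert/4$. After scaling and rounding $v$, the projector $\Pi_i=v^{\HH}v/\Vert v\Vert^2$ satisfies (\ref{resid}).

All $\xi_i$ and $\Pi_i$ can be rounded to a size $\poly(L,b)$ that does not depend on $i$, and the $\xi_i$ can be taken distinct. The values of $V^{(i)}$ needed above are obtained by running (\ref{flip}) simultaneously at the requested point and at the points $\xi_k$ already chosen. A requested point that equals some $\xi_k$ is first moved slightly. Each of the at most $\ell$ steps loses polynomially many bits, so the total time is $\poly(L,b)$.

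The matrix $\hat V=V^{(\mu)}$ is nonsingular on $\Dc$, and (\ref{back}) gives the second inequality of the proposition for small $\tau$. Moreover,
\[
\hat V=U_{\mu-1}\cdots U_0\left(V_0+s^hV_1\right)-\sum_{i<\mu}U_{\mu-1}\cdots U_i\,\Pi_iV^{(i)}(\xi_i).
\]
Rounding the constant matrices $V^{(i)}(\xi_i)$ in this expression gives $S_0$ and $S_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Apply Proposition \ref{pp1} with accuracy $2^{-b_1}$, and write $\Psi_0+w\Psi_1=V(s,w)/q(s)$, where $q$ is the least common denominator. For $b_1\geq\poly(L)$ the inverse of this matrix is $L$-moderate on $\T\times\Dc$. By Lemma \ref{lm1} applied to $1/q$, the matrix $V$ satisfies (\ref{assV}) with $L$ replaced by $\poly(L,b_1)$.

Approximate the roots $\alpha$ of $q$, and replace each factor $s-\alpha$ with $\alpha\in\D$ by $1-\alpha^{\#}s$. This gives a polynomial $\hat q$ with no zero in $\Dc$ such that $|\hat q/q|$ is within $2^{-b_1}$ of one on $\T$. Apply Proposition \ref{pp2} with accuracy $2^{-\poly(L,b_1)}$, and put $\tilde F=\hat V/\hat q$ and $H_i=S_i/\hat q$. Then $\tilde F$ is analytic and nonsingular on $\Dc$, and on $\T$
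\[
\Vert H_0+s^hH_1-\tilde F\Vert\leq2^{-b_1},\qquad\Vert\tilde F^{\HH}\tilde F-\Phi(s,s^h)\Vert\leq2^{\poly(L)-b_1}.
\]

Let $F$ be an outer factor of $\Phi(s,s^h)$ and let $Y=\tilde FF^{-1}=\sum_{l\geq0}Y_ls^l$. On $\T$ we have $(1-\varepsilon)I_\nu\leq Y^{\HH}Y\leq(1+\varepsilon)I_\nu$, where $\varepsilon=2^{\poly(L)-b_1}<1$. By the maximum principle for $Y$ and $Y^{-1}$, the same bounds hold for $Y_0$. Parseval's identity then gives $\sum_{l\geq1}Y_l^{\HH}Y_l\leq2\varepsilon I_\nu$. If $U$ is the unitary polar factor of $Y_0$, it follows that $\Vert Y-U\Vert_2^2\leq3\nu\varepsilon$. Hence $\Vert\tilde F-UF\Vert_2\leq2^{\poly(L)}\sqrt{\varepsilon}$. Since $UF$ is also an outer factor, a choice $b_1=\poly(L,b)$ proves (\ref{eqH}).
\end{proof}

\section{\label{sec4}Applications to the LQR Problem}

\subsection{Computation of the Optimal Gain}

To obtain a matrix that is positive definite on $\T\times\T$, we add an auxiliary input $e(k)$ to the right-hand side of (\ref{sys}) and the term $\gamma\sum_{k\geq0}\Vert e(k)\Vert^2$ to (\ref{cost}). The resulting \emph{penalized problem} is solvable for every $\gamma>0$. Let $P_\gamma$ be its cost matrix and $u=K_\gamma\chi$ the $u$-part of its optimal feedback. Write $M(s,s^h)=\sum_lM_ls^l$, and put $W=\mathrm{diag}(Q,R)$, $E=[I_n\ \ 0]^{\TT}$ and
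\begin{equation}
\Phi(s,w)=W+\gamma M^{\TT}(s^{-1},w^{-1})M(s,w). \label{eqPhi}
\end{equation}
Then $\Phi\geq W$ on $\T\times\T$, and $\Phi(s,s^h)$ has degree at most $h$.

\begin{lemma}\label{lm4}
Let $F(s)=\sum_{l=0}^hF_ls^l$ be any outer factor of $\Phi(s,s^h)$. Then, for $0\leq i,l\leq d$,
\begin{align}
K_\gamma(l)&=-\begin{bmatrix}0&I_m\end{bmatrix}F_0^{-1}F_{l+1}E,\label{eqK}\\
P_\gamma(i,l)&=\sum_{t=0}^{\min(i,l)}E^{\TT}\left(F_{i-t}^{\HH}F_{l-t}-\gamma M_{i-t}^{\TT}M_{l-t}\right)E-Q_{il},\label{eqP}
\end{align}
where $Q_{il}=Q$ if $i=l\geq1$ and $Q_{il}=0$ otherwise.
\end{lemma}

\begin{proof}
Let $\eta(k)=[x^{\TT}(k+1),u^{\TT}(k)]^{\TT}$ for $k\geq0$, let $\eta(-l-1)=Ex(-l)$ for $0\leq l\leq d$, and let $\eta$ vanish at earlier times. In the penalized problem the $\eta(k)$, $k\geq0$, are free variables, and $e(k)=(M\ast\eta)(k):=\sum_lM_l\eta(k-l)$. The cost is finite exactly when $\eta$ is square summable. By Parseval's identity it then equals
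\begin{align*}
&x^{\TT}(0)Qx(0)+\sum_{k\geq0}\Vert(F\ast\eta)(k)\Vert^2\\
&\quad+\sum_{k<0}\left(\Vert(F\ast\eta)(k)\Vert^2-\gamma\Vert(M\ast\eta)(k)\Vert^2-\eta^{\TT}(k)W\eta(k)\right).
\end{align*}
The last sum depends only on the initial condition. The recursion $(F\ast\eta)(k)=0$, $k\geq0$, has a square summable solution because $F$ is nonsingular on $\Dc$. This solution is real, since $F_0^{-1}F$ has real coefficients by the uniqueness in (F4). It is therefore the unique minimizer. Its first step gives (\ref{eqK}). Setting $k=-1-t$ in the last sum gives (\ref{eqP}).
\end{proof}

Next we compare the two problems. As was done in \cite{zhou17lqr} for $d=1$, we spread the state weight over the augmented state. Let $\mathcal{Q}=h^{-1}\mathrm{diag}(Q,\ldots,Q)$, so that $\mathcal{Q}\geq q_0I$ with $q_0=\lambda_{\min}(Q)/h$. Replacing $x^{\TT}Qx$ by $\chi^{\TT}\mathcal{Q}\chi$ adds $\chi^{\TT}(0)\Lambda\chi(0)$ to the cost, where $\Lambda=h^{-1}\mathrm{diag}(0,dQ,(d-1)Q,\ldots,Q)$. Hence the optimal gains do not change, and the cost matrices become $\bar P=P+\Lambda$ and $\bar P_\gamma=P_\gamma+\Lambda$. Clearly $\bar P_\gamma\leq\bar P$.

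\begin{lemma}\label{lm5}
Let system (\ref{sys}) be stabilizable.
\begin{enumerate}
\item Let $\kappa\geq\Vert\bar P_\gamma\Vert$ and $\vartheta=\kappa^2/(\gamma q_0)\leq1/2$. Then $\Vert P-P_\gamma\Vert\leq2\vartheta\kappa$ and $\Vert K_\gamma-K^{\ast}\Vert^2\leq2\vartheta\kappa\Vert R^{-1}\Vert$.
\item Let $\Sigma=R+\mathcal{B}^{\TT}\bar P\mathcal{B}$, and let $K$ satisfy $\vartheta'=\Vert\Sigma\Vert\,\Vert K-K^{\ast}\Vert^2/q_0\leq1/2$. Then $u=K\chi$ is stabilizing and $J(u)-J_{\min}\leq2\vartheta'\Vert\bar P\Vert\,\Vert\chi(0)\Vert^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a feedback $u=K\chi$ write $c=\chi^{\TT}\mathcal{Q}\chi+u^{\TT}Ru$ and $\chi_+=\mathcal{A}\chi+\mathcal{B}u$. Completing the square gives
\begin{equation}
c+\chi_+^{\TT}\bar P\chi_+-\chi^{\TT}\bar P\chi=\Vert\Sigma^{1/2}(K-K^{\ast})\chi\Vert^2. \label{square}
\end{equation}
In Item 2 the right-hand side is at most $\vartheta'c$. Summing along the trajectory gives $(1-\vartheta')\sum_kc(k)\leq\chi^{\TT}(0)\bar P\chi(0)$. Since $c\geq q_0\Vert\chi\Vert^2$, this proves Item 2.

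For Item 1 let $K=K_\gamma$ and $\mathcal{V}(\chi)=\chi^{\TT}\bar P_\gamma\chi$. Let $e$ be the optimal auxiliary input at $\chi$, and $\chi'$ the next state in the penalized problem. Then $\Vert\chi'-\chi_+\Vert=\Vert e\Vert$ and $\mathcal{V}(\chi)=c+\gamma\Vert e\Vert^2+\mathcal{V}(\chi')$. By the Cauchy--Schwarz inequality,
\[
\mathcal{V}(\chi_+)\leq\left(\sqrt{\mathcal{V}(\chi')}+\sqrt{\kappa}\Vert e\Vert\right)^2\leq\left(1+\frac{\kappa}{\gamma}\right)\left(\mathcal{V}(\chi)-c\right)\leq\mathcal{V}(\chi)-(1-\vartheta)c.
\]
Thus $K_\gamma$ stabilizes (\ref{sys}), and
\[
\mathcal{V}(\chi(0))\leq\chi^{\TT}(0)\bar P\chi(0)\leq\sum_kc(k)\leq(1+2\vartheta)\mathcal{V}(\chi(0)).
\]
This gives the first bound. The second follows by summing (\ref{square}) and keeping only the term $k=0$ on the right.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We first solve the penalized problem for a given integer $\gamma$ in time $\poly(L_0,\log h,\log\gamma,b)$. Apply Theorem \ref{th3} to (\ref{eqPhi}), and apply Lemma \ref{lm1} to the entries of $H_0$ and $H_1/s$. For $0\leq l\leq h$, the $l$th Fourier coefficient of $H_0+s^hH_1$ is the sum of the coefficient of index $l\geq0$ of $H_0$ and that of index $l-h-1<0$ of $H_1/s$. By (\ref{fourier}) we obtain, uniformly in $l$ and to any prescribed number of bits,
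\begin{equation}
F_l\approx\sum_{i}\left(C_i'z_i^{l}+D_i'z_i^{h-l}\right),\qquad z_i\in\D. \label{expsum}
\end{equation}
We have $\Vert F_0^{-1}\Vert^2\leq\Vert W^{-1}\Vert$ and $\Vert F_l\Vert^2\leq\max\Vert\Phi\Vert$. So we may substitute (\ref{expsum}), and a rounded value of $F_0$, into (\ref{eqK}) and take real parts. This approximates $K_\gamma$ by gains of the form (\ref{gain}). Summing the errors over $l$ costs only $O(\log h)$ further bits.

Substituting (\ref{expsum}) into (\ref{eqP}) expresses any block of $P_\gamma$, and also its trace, through powers of the $z_i$ and $z_i^{\#}$ and polynomially many sums
\[
\sum_{t_1+t_2=T}a_1^{t_1}a_2^{t_2},\qquad\sum_{t_1+t_2+t_3=T}a_1^{t_1}a_2^{t_2}a_3^{t_3},\qquad|a_i|\leq1,\quad T\leq h.
\]
These sums are corner entries of powers of bidiagonal matrices with diagonal entries $a_i$ and superdiagonal entries one. The powers have norm $O(h^2)$, so repeated squaring computes them with a loss of $O(\log^2h)$ bits. Among the $M_l$, only $M_0$ and $M_1$ contribute to (\ref{eqP}). This solves the penalized problem.

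Now take $\gamma=2,4,8,\ldots$, and for each value compute an integer $\kappa$ with $\mathrm{tr}\,\bar P_\gamma\leq\kappa\leq\mathrm{tr}\,\bar P_\gamma+2$. Stop when $\gamma\geq2\kappa^2h\,\mathrm{tr}\,Q^{-1}$. Since $\kappa\leq nh(\Vert P\Vert+\Vert Q\Vert)+2$, this happens within time (\ref{time}). At that point $\vartheta\leq1/2$, so Lemma \ref{lm5} certifies that $\Vert\bar P\Vert\leq2\kappa$.

The number $2\kappa$ now bounds $\Vert\bar P_\gamma\Vert$ for every $\gamma$. By Item 1 of Lemma \ref{lm5}, a final $\gamma$ with $\log\gamma=\poly(L_0,\log h,\log\kappa,b')$ makes $K_\gamma$ and $P_\gamma$ accurate to $b'$ bits. By Item 2, a choice $b'=\poly(L_0,\log h,\log\kappa,b)$ gives all the assertions of the theorem.
\end{proof}

\subsection{Growth of the Optimal Cost}

The proof of Theorem \ref{th2} uses two further published results, in the following weakened forms. In both, $C$ is an absolute constant.
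\begin{enumerate}
\item[(F5)] (Baker's theorem in Matveev's form \cite{matveev00}.) Let $\alpha,\beta$ be nonzero elements of a number field of degree $D$, with absolute logarithmic heights at most $H$, where $H\geq1$. If $h\geq2$ and $\alpha^h\neq\beta$, then $|\alpha^h/\beta-1|\geq h^{-CD^5H^2}$.
\item[(F6)] (Matrix corona theorem \cite{tw05}.) Let $G$ be an analytic matrix function with $n$ rows such that $\delta^2I_n\leq GG^{\HH}\leq I_n$ on $\D$, where $0<\delta\leq1/2$. Then every vector function $\phi$ in the Hardy space $H^2$ equals $G\eta$ for some $\eta\in H^2$ with $\Vert\eta\Vert_2\leq Cn\delta^{-n-2}\Vert\phi\Vert_2$.
\end{enumerate}

\begin{lemma}\label{lm6}
There is a universal polynomial $c$ with the following property. Let $\mathcal{G}\subset\mathbf{Z}[s,w]$ be a finite set of polynomials, each of size at most $L$, with no nonconstant common factor. Let $h\geq2$ and $s\in\Dc$, and suppose that $|g(s,s^h)|\leq h^{-c(L)}$ for all $g\in\mathcal{G}$. Then $\mathcal{G}$ has a common zero $(s_0,w_0)$ such that
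\[
\text{(a) }\ 0<|s_0|\leq1,\ w_0=s_0^h,\qquad\text{or}\qquad\text{(b) }\ |s_0|<1,\ w_0=0.
\]
If $|s|=1$, there is a common zero of type (a).
\end{lemma}

\begin{proof}
Fix a nonzero $g_1\in\mathcal{G}$; by the hypothesis it is not constant. For each of its nonconstant irreducible factors, of which there are at most $L$, choose a member $g^{(i)}$ of $\mathcal{G}$ that the factor does not divide. Each factor divides $g_2=\sum_it^ig^{(i)}$ for at most $L$ values of $t$. Hence $g_1$ and $g_2$ are coprime for some $t\in\{1,\ldots,L^2+1\}$. Resultants now give nonzero $r_1\in\mathbf{Z}[s]$ and $r_2\in\mathbf{Z}[w]$ that are combinations of $g_1$ and $g_2$ with polynomial coefficients of size $\poly(L)$.

Thus $|r_1(s)|$ and $|r_2(s^h)|$ are at most $2^{\poly(L)}h^{-c(L)}$. The leading coefficients of $r_1$ and $r_2$ have modulus at least one. So they have roots $s_0$ and $w_0$ with
\[
|s-s_0|\leq\tau,\qquad|s^h-w_0|\leq\tau,\qquad\tau=h^{-c'(L)},
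\]
where the polynomial $c'$ can be made as large as we wish by the choice of $c$. For large $c'$, (F3) forces $g(s_0,w_0)=0$ for all $g\in\mathcal{G}$. It also forces $|s_0|\leq1$, with equality if $|s|=1$. Therefore $|s_0^h-w_0|\leq(h+1)\tau<1$.

If $w_0=0$, this gives $|s_0|<1$, which is (b). If $w_0\neq0$, then $|s_0^h/w_0-1|\leq2^{\poly(L)}(h+1)\tau<1$, so $s_0\neq0$. The degrees and logarithmic heights of $s_0$ and $w_0$ are at most $\poly(L)$. For large $c'$, (F5) then gives $s_0^h=w_0$, which is (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Assume (\ref{rank0}), which says that $\mathrm{rank}\,M(s,0)=n$ for $|s|<1$. Clear the denominators in $M(s,w)$, and write its $n\times n$ minors as $gg_i$, where $g\in\mathbf{Z}[s,w]$ is their greatest common divisor. All these polynomials have size $\poly(L_0)$. A common zero of the $g_i$ of type (a) contradicts (\ref{pbh}), and one of type (b) contradicts (\ref{rank0}). By Lemma \ref{lm6},
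\begin{equation}
\max_i|g_i(s,s^h)|\geq h^{-\poly(L_0)},\quad\forall s\in\Dc. \label{minors}
\end{equation}

We claim the same lower bound for $f(s)=g(s,s^h)$. By (\ref{pbh}), $f$ has no zero in $\Dc$, so it suffices to consider $s\in\T$. If $h\leq n$, then $f$ has size $\poly(L_0)$ and Lemma \ref{lm1} applies to $1/f$. Let $h>n$, and put $g^{\ast}(s,w)=(sw)^ng(1/s,1/w)$. The polynomials $g$ and $g^{\ast}$ have no common zero $(s_0,s_0^h)$ with $s_0\in\mathbf{C}$. Indeed, $f(0)\neq0$, and for $s_0\neq0$ both $s_0$ and $1/s_0$ would be zeros of $f$. Hence any common factor $g_0$ of $g$ and $g^{\ast}$ has $g_0(s,s^h)$ constant. As $\deg_sg_0\leq n<h$, the factor $g_0$ is itself constant. Since $|g^{\ast}|=|g|$ on $\T\times\T$, the last assertion of Lemma \ref{lm6}, applied to $\{g,g^{\ast}\}$, proves the claim.

By the claim and (\ref{minors}), at every $s\in\Dc$ some $n\times n$ minor of $M(s,s^h)$ has modulus at least $h^{-\poly(L_0)}$. The norm of $M(s,s^h)$ is $L_0$-moderate, so its least singular value is also at least $h^{-\poly(L_0)}$. Put $\eta(s)=\sum_{k\geq0}[x^{\TT}(k+1),u^{\TT}(k)]^{\TT}s^k$. Then (\ref{sys}) is equivalent to
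\[
M(s,s^h)\eta(s)=A_0x(0)+\sum_{k=0}^{d}\Ad x(k-d)s^k.
\]
By (F6), applied after scaling, this equation has a solution in $H^2$ with $\Vert\eta\Vert_2\leq h^{\poly(L_0)}\Vert\chi(0)\Vert$. The real parts of its coefficients form a trajectory of (\ref{sys}) with cost at most $\Vert Q\Vert\,\Vert x(0)\Vert^2+\Vert W\Vert\,\Vert\eta\Vert_2^2$. This proves Item 1.

For Item 2 take a unit row vector $v$ with $vA_0=zv$ and $vB=0$. Choose a real unit vector $x(0)$ with $|vx(0)|^2\geq1/2$, and let $x(k)=0$ for $k<0$. For every control we have $vx(d)=z^dvx(0)$. Hence $J\geq\lambda_{\min}(Q)\Vert x(d)\Vert^2\geq\frac12\lambda_{\min}(Q)|z|^{2d}$.
\end{proof}

\subsection{\label{sec43}An Illustrative Example}

This example shows that a fixed plant satisfying (\ref{rank0}) can become badly conditioned as the delay grows. Let $\omega=(3+4\mathrm{j})/5$, and consider the complex-valued system
\[
x_1(k+1)=\omega x_1(k)+x_2(k)-x_2(k-d),\qquad x_2(k+1)=u(k),
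\]
with unit weights. Its real representation has rational coefficients, and its delay-free part is controllable. Condition (\ref{pbh}) reduces to $\omega^d\neq1$. This holds for all $d$, because $\omega$ is not a root of unity. Theorems \ref{th1} and \ref{th2} therefore give the optimal gain to $b$ bits in time $\poly(\log h,b)$.

Let $\delta=|1-\omega^d|$ and
\[
\psi(k)=x_1(k)-\sum_{l=1}^{d}\omega^{l-1-d}x_2(k-l).
\]
Direct computation gives $\psi(k+1)=\omega\psi(k)+(1-\omega^{-d})x_2(k)$. Choose an initial condition of norm one with $|\psi(0)|^2=h$. Along the optimal trajectory $\sum_k|\psi(k)|^2\leq h^2(J_{\min}+1)$, and so
\[
h=\sum_{k\geq0}\left(|\psi(k)|^2-|\psi(k+1)|^2\right)\leq2\delta\sum_{k\geq0}|\psi(k)|\,|x_2(k)|\leq2\delta h\,(J_{\min}+1).
\]
Thus $\Vert P\Vert\geq1/(2\delta)-1$. By Dirichlet's approximation theorem, $\delta\leq2\pi/d$ for infinitely many $d$, and for these delays $\Vert P\Vert\geq d/(4\pi)-1$. A running time polynomial in $\Vert P\Vert$, rather than in its logarithm, would thus not be polylogarithmic in $d$.

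If $\omega$ is replaced by $\mathrm{e}^{2\pi\mathrm{j}\alpha}$ with $\alpha$ a Liouville number, the same estimate shows that $\Vert P\Vert$ is not bounded by any power of $d$. So the polynomial bound in Theorem \ref{th2} does not extend to arbitrary real coefficients.

\section{Conclusion}

This paper has solved the LQR problem without state augmentation for stabilizable discrete-time systems with one state delay, rational data and positive definite weights. The optimal gain is approximated by a short sum of exponentials, which is computed in time polynomial in the size of the coefficients, the number of bits required, and the logarithms of the delay and of the norm of the optimal cost matrix. A rank condition on the delay-free part decides whether this norm is polynomially bounded or exponentially large in the delay. We have not optimized the degree of the polynomial in the running time or tested the algorithm numerically, and we make no claim for two or more independent long delays.

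\end{document}
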